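# The Noise Limit of Support Recovery with Sparse Random Combinatorial Matrices of Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**—Confined orthogonal matching pursuit (OMP) recovers a $K$-sparse signal in $\mathbb R^n$ after discarding every column of a sparse binary matrix that meets a small measurement. Zhao, Wen, Yang and Ma observed that, under uniform noise on $[-\eta,\eta]$, it collapses for flat signals of amplitude $\theta$ once $\eta>\theta/2$. We determine how much noise any decoder can tolerate with the same random matrices.

Let $K=n^{\alpha+o(1)}$ with $0<\alpha<1$, let each column have $d\sim\gamma\ln n$ ones, and let the number $m$ of rows be proportional to $Kd$. Suppose that the support is uniformly random, the nonzero entries are i.i.d. and bounded away from zero and infinity, and the noise is i.i.d. with an even log-concave density. We find the constant $\gamma^*$ above which exact support recovery is possible and below which every decoder fails, both with probability tending to one.

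For flat signals, uniform noise, $\alpha\ge1/2$ and the matrix parameters of Zhao et al., the noise limit is exactly $\theta/(2(1-\mathrm e^{-\alpha/2}))$. It is attained with $O(n\ln^2n)$ operations and is about $2.26\,\theta$ when $K=\sqrt n$. For Gaussian sparse signals, with the same matrices and uniform noise, the limit has order $d/K$, whereas the earlier guarantee needs $\eta=o(1/(Kd))$.

## I. Introduction

In noisy compressed sensing one observes
$$\boldsymbol y=\boldsymbol A\boldsymbol x+\boldsymbol v,\tag{1}$$
where $\boldsymbol A$ is a known $m\times n$ matrix, $\boldsymbol x$ has $K$ nonzero entries and $\boldsymbol v$ is noise. The basic task is to find the support $\Omega$ of $\boldsymbol x$. We take $\boldsymbol A$ to be a *sparse random combinatorial matrix*: its columns are independent and uniform among the binary vectors of weight $d$.

For these matrices, Zhao et al. [1] proposed to run OMP inside the *confined set*
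$$\Gamma=\{j:\ |y_i|>\epsilon\text{ whenever }A_{i,j}=1\},\tag{2}$$
a counterpart of the COMP rule of group testing [2]. In the noiseless case they showed that $m=2\mathrm eK\ln(n-K)$ and $d=2\ln(n-K)$ suffice for their class of signals, under a spark condition.

When $\|\boldsymbol v\|_\infty\le\eta$, they set $\epsilon=\eta$ and studied two families of signals. For *flat* signals, whose nonzero entries all equal $\theta$, their guarantee is void for $\eta>\theta/2$, and their experiments with uniform noise collapse at that point. For *Gaussian* sparse signals, their bound on the success probability tends to one only if $\eta=o(1/(Kd))$.

Against adversarial noise the level $\theta/2$ is optimal, because moving one entry of a flat signal changes each measurement by at most $\theta$. For random noise, however, it is not clear whether the collapse is caused by the decoder or by the matrix.

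Limits of support recovery have been studied mainly for matrices with i.i.d. entries. Necessary conditions for sparsified Gaussian matrices appear in [3]. For fixed $K$, an exact rate involving a minimum over subsets of the support was found in [4]. General channels were treated in [5] through information densities, with matching constants in some sparsity ranges.

The closest results are the exact thresholds for noisy group testing with nearly constant column weight, due to Coja-Oghlan et al. [6] and Chen and Scarlett [7]. There the signal and the outcomes are binary. In (1) the measurements are real sums, the amplitudes are unknown, and the likelihood may be discontinuous. To our knowledge, no sharp threshold was known in this setting.

Our contributions, all in the asymptotic model of Sec. II-A, are the following.

- We find the exact threshold for support recovery when the amplitudes are bounded away from zero and infinity and the noise density is even and log-concave (Theorem 1). The lower bound applies to every decoder.
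- We give a decoder with $O(n\ln^2n)$ operations that reaches the optimal column degree when $m/(Kd)$ is a large enough constant (Theorem 2 and Corollary 1). For flat signals, uniform noise and $\alpha\ge1/2$, it reaches the noise limit with the parameters of [1] unchanged (Corollary 2).
- For Gaussian sparse signals, uniform noise and those same parameters, one counting step added to (2) improves the noise guarantee by a factor of order $d^2$. No decoder does better in order (Theorem 3).

Several ideas are borrowed. The information-density test follows [5], and the first half of the converse uses the argument of [8]. Approximate recovery followed by local correction is the scheme of [6], and its analysis by expansion goes back to [9]. The comparison with independent entries is adapted from [10]. The benefit of the sharp edges of uniform noise is known in regression [11].

Sec. II gives the model and the algorithms, Sec. III states the results, and Sec. IV concludes. Longer proofs are in the appendices.

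*Notation:* Let $N(j)=\{i:A_{i,j}=1\}$ and $N(S)=\bigcup_{j\in S}N(j)$. For $\boldsymbol w\in\mathbb R^m$, put $\langle\boldsymbol w\rangle_j=d^{-1}\sum_{i\in N(j)}w_i$. Scalar functions act on vectors entrywise. The vector $\boldsymbol z_J$ is $\boldsymbol z$ with its entries outside $J$ set to zero. We write $h$ for differential entropy, $\mathrm{KL}$ for relative entropy, $|\nu|$ for the mass of a measure, and $f_t=f(\cdot-t)$. "W.h.p." means with probability tending to one.

## II. Proposed Algorithms

### A. The Model

Throughout, $n\to\infty$ and
$$\frac{\ln K}{\ln n}\to\alpha\in(0,1),\qquad \frac d{\ln n}\to\gamma\in(0,\infty),\qquad \frac{Kd}m\to\lambda\in(0,\infty).\tag{3}$$
Thus $m\sim(\gamma/\lambda)K\ln n$. The parameters of [1] are $\gamma=2$ and $\lambda=1/\mathrm e$. We put $\tau=(1-\alpha)/\gamma$.

The support $\Omega$ is a uniform $K$-subset of $[n]$, and the nonzero entries are i.i.d. with law $\mu$. The noise entries are i.i.d. copies of a variable $V$ with density $f$. The objects $\boldsymbol A,\boldsymbol x,\boldsymbol v$ are independent. A decoder sees $(\boldsymbol A,\boldsymbol y)$, may know $K,\mu,f$, and succeeds if it returns $\Omega$.

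**Definition 1 (Regular pair).** The pair $(\mu,f)$ is *regular* if it does not depend on $n$, the support $\mathcal X$ of $\mu$ is a compact subset of $\mathbb R\setminus\{0\}$, and $f$ is even and log-concave. We then put $\theta=\min_{t\in\mathcal X}|t|$.

Uniform, Gaussian and Laplace noise are all allowed. The amplitudes may have both signs and may cancel.

### B. Iterated Confinement

Rule (2) discards a column on the evidence of one row. Algorithm 1 averages a score over all $d$ rows, and then revises each decision after subtracting the other selected columns. It uses a finite family $\mathcal G$ of bounded Lipschitz functions and one further such function $g$. These do not depend on $n$ and are chosen in Appendices E and C.

> **Algorithm 1: Iterated confinement**
>
> 1. **(Screening)** Set $S=\{j:\max_{\psi\in\mathcal G}\langle\psi(\boldsymbol y)\rangle_j\ge\tau\}$.
> 2. **(Estimation)** Set $u_j=\langle\boldsymbol y\rangle_j-m^{-1}\sum_iy_i$ for all $j\in[n]$.
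> 3. **(Correction)** Repeat $\lceil\log_2K\rceil+1$ times: replace $S$ by $\Phi(S)=\{j\in[n]:T_j(S)\ge\tau\}$, where
> $$T_j(S)=\max_{\sigma=\pm1}\Big\langle g\Big(\sigma\big(\boldsymbol y-\textstyle\sum_{l\in S\setminus\{j\}}u_l\boldsymbol A_l\big)\Big)\Big\rangle_j.$$
> 4. Return $S$.

One residual vector serves all columns in a round. The algorithm therefore uses $O(n\ln^2n)$ arithmetic operations and function evaluations.

### C. Completion of the Confined Set

Gaussian signals have entries close to zero, and the relevant noise level tends to zero. In that regime $\Gamma$ misses only a few indices, which Algorithm 2 restores in $O(nd)$ operations.

> **Algorithm 2: Completed confined set**
>
> 1. Compute $\Gamma$ from (2) with $\epsilon=\eta$.
> 2. Set $\mathcal R=\{i:|y_i|>\eta\}\setminus N(\Gamma)$ and $b=\lfloor1/\alpha\rfloor+1$.
> 3. Return $\Gamma\cup\{j:|N(j)\cap\mathcal R|\ge b\}$.

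## III. Analysis of the Noisy Linear System

### A. The Threshold for All Decoders

For a finite measure $\nu$ on $\mathcal X$, let $Z_\nu$ be the sum of the points of a Poisson process of intensity $\nu$, independent of $V$. Let $q_\nu$ be the density of $Z_\nu+V$. Define
$$I(\nu)=h(q_\nu)-h(f),\qquad R=\inf_{0\ne\nu\le\lambda\mu}\frac{I(\nu)}{|\nu|},\qquad C(s)=-\ln\int f_\theta^{\,1-s}f^{\,s},$$
and
$$\gamma_1=\frac{1-\alpha}R,\qquad \gamma_2=\inf_{0<s<1}\frac{\alpha+s(1-\alpha)}{C(s)},\qquad\gamma^*=\max\{\gamma_1,\gamma_2\},$$
with the conventions $1/\infty=0$ and $1/0=\infty$.

**Theorem 1 (Threshold for exact support recovery).** *Assume (3) and let $(\mu,f)$ be regular.*

*(a) If $\gamma<\gamma^*$, every decoder fails w.h.p.*

*(b) If $\gamma>\gamma^*$, some decoder succeeds w.h.p.*

*Proof:* See Appendices B and D. ∎

Below $\gamma_1$, a positive fraction of the support carries too little information to be located. Below $\gamma_2$, a single entry can be moved to a wrong position without detection. The constant $\gamma_2$ does not depend on $\lambda$, so multiplying $m$ by a constant cannot compensate for too small a degree.

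*Remark 1:* For flat signals, $R=I(\lambda\delta_\theta)/\lambda$. Indeed, $I(\nu+\nu')-I(\nu)$ is the mutual information between $Z_{\nu'}$ and the independent sum $Z_{\nu'}+Z_\nu+V$, which does not increase with $\nu$. The continuous function $a\mapsto I(a\delta_\theta)$ is therefore concave.

*Remark 2:* For Gaussian noise of variance $\sigma_0^2$, we have $C(s)=s(1-s)\theta^2/(2\sigma_0^2)$ and $\gamma_2=2\sigma_0^2(1+\sqrt\alpha)^2/\theta^2$. This matches the known boundary when each coordinate of $\boldsymbol x$ is observed directly $d$ times [12].

### B. Recovery in Nearly Linear Time

The correction step works for every $\gamma>\gamma_2$, from any sufficiently accurate starting set.

**Lemma 1 (Correction).** *Assume (3), let $(\mu,f)$ be regular, and let $\gamma>\gamma_2$. There are a function $g$ and a constant $\varepsilon_0\in(0,1]$ such that w.h.p., for all $S$ with $|S\triangle\Omega|\le\varepsilon_0K$,*
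$$|\Phi(S)\triangle\Omega|\le\tfrac12|S\triangle\Omega|.$$

*Proof:* See Appendix C. ∎

Put $D=\inf_{t\in\mathcal X}\mathrm{KL}\big(q_{\lambda\mu}(\cdot-t)\,\|\,q_{\lambda\mu}\big)$.

**Theorem 2 (Recovery by iterated confinement).** *Assume (3) and let $(\mu,f)$ be regular. If $\gamma>\gamma_2$ and $\gamma D>1-\alpha$, then Algorithm 1, with suitable $\mathcal G$ and $g$, succeeds w.h.p.*

*Proof:* See Appendix E. ∎

**Corollary 1.** *For a regular pair and any $\gamma>\gamma_2$, Algorithm 1 succeeds w.h.p. for all sufficiently small $\lambda>0$.*

*Proof:* The function $t\mapsto\mathrm{KL}(f_t\|f)=-h(f)-\mathbf E\ln f(V+t)$ is even and convex. Its infimum over $\mathcal X$ is thus $D_0=\mathrm{KL}(f_\theta\|f)$. Joint lower semicontinuity of relative entropy and compactness of $\mathcal X$ give $\liminf_{\lambda\to0}D\ge D_0$. Jensen's inequality gives $C(s)\le sD_0$, so $\gamma>\gamma_2\ge1/D_0$. Hence $\gamma D>1-\alpha$ for small $\lambda$. ∎

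### C. Uniform Noise and Flat Sparse Signals

**Corollary 2 (The noise limit).** *Assume (3), let $f$ be uniform on $[-\eta,\eta]$, and let $(\mu,f)$ be regular. Put*
$$\eta^*=\frac{\theta}{2\,(1-\mathrm e^{-\alpha/\gamma})}.$$

*(a) If $\eta>\eta^*$, every decoder fails w.h.p., whatever $\lambda$ is.*

*(b) If $\eta<\eta^*$ and $\lambda$ is small enough, Algorithm 1 succeeds w.h.p.*

*(c) If $\eta<\eta^*$, the signal is flat, $(\gamma,\lambda)=(2,1/\mathrm e)$ and $\alpha\ge1/2$, Algorithm 1 succeeds w.h.p.*

*Proof:* Let $p=\theta/(2\eta)$. Then $C(s)=-\ln(1-p)$ if $p<1$, and $C(s)=\infty$ otherwise. Thus $\gamma_2=\alpha/C(1/2)$, and $\gamma-\gamma_2$ has the sign of $\eta^*-\eta$. Theorem 1 and Corollary 1 give (a) and (b).

For (c), it suffices to prove $D>1/4$, and we know that $p>1-\mathrm e^{-1/4}>0.22$. Adding an independent random sign times $\eta$ to a measurement makes its noise uniform on $[-2\eta,2\eta]$ and cannot increase $D$. Repeating this if necessary, we may assume $0.22<p\le1/2$.

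Let $W=\theta L+V$, where $L$ is Poisson with mean $\lambda$. Then
$$\mathbb P\{W<\theta-\eta\}=p\mathrm e^{-\lambda},\qquad \mathbb P\{W>\eta\}\le p\lambda,\qquad\mathbb P\{W+\theta>\eta\}\ge p(2-\mathrm e^{-\lambda}),$$
and $W+\theta\ge\theta-\eta$ always. Let $\psi$ equal $-\infty$ below $\theta-\eta$, equal $1$ above $\eta$, and vanish elsewhere. The Donsker–Varadhan inequality gives
$$D\ge\mathbf E\psi(W+\theta)-\ln\mathbf E\mathrm e^{\psi(W)}\ge p(2-\mathrm e^{-\lambda})+p\mathrm e^{-\lambda}-(\mathrm e-1)p\lambda=p(1+1/\mathrm e)>0.3.\qquad∎$$

In case (c), $\eta^*/\theta$ decreases from about $2.26$ at $\alpha=1/2$ to about $1.27$ as $\alpha\to1$. By contrast, confined OMP with $\epsilon=\eta$ fails w.h.p. for every fixed $\eta>\theta/2$. There are $\Theta(m)$ rows that meet exactly one column of $\Omega$, and each independently removes that column from $\Gamma$ with probability $1-p$.

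### D. Uniform Noise and Gaussian Sparse Signals

**Theorem 3 (Amplitudes near zero).** *Assume (3). Let $\mu$ be a fixed law whose density is bounded above everywhere and bounded away from zero near the origin. Let the noise be uniform on $[-\eta,\eta]$, where $\eta$ may depend on $n$.*

*(a) If $\eta K/d\to\infty$, every decoder fails w.h.p.*

*(b) If $\eta K/d\to0$ and $-\gamma\ln(1-\mathrm e^{-\lambda})>1$, Algorithm 2 succeeds w.h.p.*

*Proof:* See Appendix F. ∎

Every fixed nondegenerate Gaussian law satisfies the hypothesis. The parameters of [1] give $-\gamma\ln(1-\mathrm e^{-\lambda})\approx2.36$.

## IV. Conclusion

For sparse random combinatorial matrices in the regime (3), we found the exact threshold for support recovery for all regular pairs. We also found the order of the uniform-noise limit for Gaussian signals. Under uniform noise, the collapse at $\eta=\theta/2$ seen in [1] comes from the decoder, while the matrix itself rules out recovery beyond $\eta^*$.

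The results are asymptotic and give no guarantee at the small sizes simulated in [1]. The decoder of Theorem 1(b) uses exhaustive search. We do not know whether polynomial time suffices when $\gamma>\gamma^*$ but $\gamma D\le1-\alpha$.

## Appendix A: Auxiliary Lemmas

If $\boldsymbol w$ is independent of $\boldsymbol A_j$, then $\langle\boldsymbol w\rangle_j$ is the mean of a sample drawn without replacement. Conditionally on $\boldsymbol w$,
$$\mathbf E\,\mathrm e^{d\langle\boldsymbol w\rangle_j}\le\Big(\frac1m\sum_i\mathrm e^{w_i}\Big)^d,\qquad \operatorname{Var}\langle\boldsymbol w\rangle_j\le\frac1{md}\sum_iw_i^2.\tag{4}$$
The first bound is Maclaurin's inequality. We often apply (4) to functions of $\boldsymbol y^{(j)}=\boldsymbol y-x_j\boldsymbol A_j$, which is independent of $\boldsymbol A_j$.

In the *Poisson model* for a set of columns, their entries are replaced by i.i.d. Poisson variables of mean $d/m$.

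**Lemma 2.** *Let an event be determined by at most $K$ prescribed columns and by variables independent of them. Its probability is at most $\mathrm e^{o(m)}$ times its probability in the Poisson model for those columns, uniformly over such events.*

*Proof:* A Poisson column is binary of weight $d$ with probability at least $(1-d^2/m)/(\mathrm e\sqrt d)$. Conditioned on this, it is uniform. Conditioning $K$ columns costs a factor $\mathrm e^{O(K\ln d)}=\mathrm e^{o(m)}$. ∎

For a vector $\boldsymbol z$, let $\nu_{\boldsymbol z}=(d/m)\sum_{j:z_j\ne0}\delta_{z_j}$. In the Poisson model for its support, the entries of $\boldsymbol A\boldsymbol z$ are i.i.d. copies of $Z_{\nu_{\boldsymbol z}}$. By the law of large numbers, $\nu_{\boldsymbol x}\to\lambda\mu$ weakly in probability.

**Lemma 3.** *Let $(\mu,f)$ be regular, and let $\mathcal M$ be the weakly compact set of measures on $\mathcal X$ of mass at most $2\lambda$. Then $q_\nu$ (in $L^1$) and $h(q_\nu)$ are continuous on $\mathcal M$. For each $\varepsilon>0$ there is $c>0$ such that, for all $\nu\in\mathcal M$, i.i.d. variables $W_i$ with density $q_\nu$ satisfy*
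$$\mathbb P\Big\{\Big|\sum_{i=1}^m\ln q_\nu(W_i)+mh(q_\nu)\Big|>\varepsilon m\Big\}\le2\mathrm e^{-cm}.$$

*Proof:* A log-concave density is bounded by a decaying exponential, and the exponential moments of $|Z_\nu|$ are bounded on $\mathcal M$. Hence $q_\nu(u)=\mathbf Ef(u-Z_\nu)\le c_1\mathrm e^{-c_2|u|}$ uniformly on $\mathcal M$.

If $\nu_k\to\nu$, then $Z_{\nu_k}\to Z_\nu$ in law. As $f$ has at most two discontinuities, $q_{\nu_k}\to q_\nu$ almost everywhere. Both continuity claims follow by dominated convergence, using $|q_\nu\ln q_\nu|=O(\sqrt{q_\nu})$.

Finally, $\mathbf E\,\mathrm e^{|\ln q_\nu(W_1)|/2}\le\int(q_\nu^{1/2}+q_\nu^{3/2})$ is bounded on $\mathcal M$, so Bernstein's inequality applies. ∎

Write $\mathcal L(\boldsymbol z)=\prod_if((\boldsymbol y-\boldsymbol A\boldsymbol z)_i)$. Let $\boldsymbol z^{j\to j'}$ be $\boldsymbol z$ with its nonzero entry at $j$ moved to the empty position $j'$.

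**Lemma 4.** *Put $Q(\boldsymbol x)=\sum_{j\in\Omega,\,j'\notin\Omega}\mathcal L(\boldsymbol x^{j\to j'})/\mathcal L(\boldsymbol x)$. If $Q(\boldsymbol x)\to\infty$ in probability, every decoder fails w.h.p.*

*Proof:* Condition on $\boldsymbol A$, $\boldsymbol y$, the multiset of nonzero values and the decoder's output $S$. The posterior on the finitely many arrangements $\boldsymbol z$ of these values is proportional to $\mathcal L(\boldsymbol z)$. For arrangements with support $S$, the map $(\boldsymbol z,j,j')\mapsto\boldsymbol z^{j\to j'}$ is injective. So those with support $S$ and $Q(\boldsymbol z)\ge a$ have total posterior mass at most $1/a$. The success probability is therefore at most $\mathbb P\{Q(\boldsymbol x)<a\}+1/a$ for every $a>0$. ∎

## Appendix B: The Proof of Theorem 1(a)

**Case 1: $\gamma<\gamma_1$.** Choose a nonzero $\nu\le\lambda\mu$ with $I(\nu)<\tau|\nu|$. Mark each $j\in\Omega$ independently with probability $\frac{\mathrm d\nu}{\mathrm d(\lambda\mu)}(x_j)$. Let $J$ be the marked set and $k=|J|$.

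Give the decoder $\boldsymbol x_{\Omega\setminus J}$ and the multiset of marked values. It must then find $J$ from $\boldsymbol A$ and $\boldsymbol w=\boldsymbol A\boldsymbol x_J+\boldsymbol v$. Given this side information, $J$ is uniform among $M=\binom{n-K+k}k$ sets, and the density $q=q_{\nu_{\boldsymbol x_J}}$ is known.

In probability, $\nu_{\boldsymbol x_J}\to\nu$ and $m^{-1}\ln M\to\tau|\nu|$. By Lemmas 2 and 3, $m^{-1}\sum_i\ln(f(v_i)/q(w_i))\to I(\nu)$ in probability. Thus, for some $\varepsilon>0$, w.h.p.
$$\prod_if(v_i)\le\mathrm e^{-\varepsilon m}M\prod_iq(w_i).\tag{5}$$

Condition on $\boldsymbol A$, the side information and any randomness of the decoder. The sets $\mathcal W_J$ of observations on which it returns $J$ are disjoint. The probability that it succeeds and (5) holds is at most
$$\frac1M\sum_J\int_{\mathcal W_J}\mathrm e^{-\varepsilon m}M\prod_iq(w_i)\,\mathrm d\boldsymbol w\le\mathrm e^{-\varepsilon m}.$$

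**Case 2: $\gamma<\gamma_2$.** Since $f$ is even, we may assume $\theta\in\mathcal X$. We first find a density $\pi$ with
$$\gamma\,\mathrm{KL}(\pi\|f_\theta)<\alpha,\qquad\gamma\,\mathrm{KL}(\pi\|f)<1.\tag{6}$$

As $\gamma_2>0$, the function $C$ is finite, smooth and concave on $(0,1)$. The same holds for $\varphi(s)=\gamma C(s)-\alpha-s(1-\alpha)$, and $\varphi\le-\alpha(1-\gamma/\gamma_2)<0$. For $\pi_s=\mathrm e^{C(s)}f_\theta^{1-s}f^s$ we have $C'(s)=\int\pi_s\ln(f_\theta/f)$, which gives
$$\gamma\,\mathrm{KL}(\pi_s\|f_\theta)-\alpha=\varphi(s)-s\varphi'(s),\qquad \gamma\,\mathrm{KL}(\pi_s\|f)-1=\varphi(s)+(1-s)\varphi'(s).$$
If $\varphi'$ has a zero, take $s$ there. If $\varphi'<0$ throughout, take $s$ near $0$, using $|\varphi'(s)|\le|\varphi'(1/2)|$ for $s\le1/2$. If $\varphi'>0$ throughout, take $s$ near $1$ in the same way. This proves (6).

Restrict $\pi$ to a large compact interval $H$ in the interior of $\{ff_\theta>0\}$ and renormalize. The strict inequalities persist, so for some $c>0$ their left sides are at most $\alpha-c$ and $1-3c$.

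By continuity, choose $\zeta>0$ such that
$$|\ln f(a)-\ln f(a')|\le c/(3\gamma)\quad\text{if }a\in H\cup(H-\theta)\text{ and }|a-a'|\le2\zeta.\tag{7}$$
Partition $H$ into finitely many intervals $H_r$ of length at most $\zeta$. Choose integers $d_r=(\pi(H_r)+o(1))d$ with sum $d$. Say that $d$ numbers *fit* if exactly $d_r$ of them lie in $H_r$ for each $r$.

Call $j\in\Omega$ *weak* if $|x_j-\theta|\le\zeta$ and $(\theta+v_i)_{i\in N(j)}$ fits. Call $j'\notin\Omega$ *deceptive* if $(v_i)_{i\in N(j')}$ fits.

If $m_r=(P_r+o(1))m$ rows have their value in $H_r$, a random column fits with probability
$$\binom md^{-1}\prod_r\binom{m_r}{d_r}=\exp\Big(-d\sum_r\pi(H_r)\ln\frac{\pi(H_r)}{P_r}+o(d)\Big).\tag{8}$$
W.h.p. this applies to the values $\theta+v_i$ with $P_r=\int_{H_r}f_\theta$, and to the values $v_i$ with $P_r=\int_{H_r}f$. By the log-sum inequality, the sum in (8) is at most the corresponding relative entropy in (6).

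Given such a $\boldsymbol v$, the indices in $\Omega$ are independently weak, each with probability at least $n^{-\alpha+c-o(1)}$. So w.h.p. a weak index exists, and we fix the first one, $j$. Excluding the $d$ rows of $N(j)$ does not affect (8). Hence w.h.p. at least $n^{2c}$ deceptive indices $j'$ have $N(j')\cap N(j)=\emptyset$.

For such a $j'$, match each $i\in N(j)$ with an $i'\in N(j')$ so that $\theta+v_i$ and $v_{i'}$ lie in the same $H_r$. Then $|x_j+v_i-v_{i'}|\le2\zeta$, and (7) gives
$$\frac{\mathcal L(\boldsymbol x^{j\to j'})}{\mathcal L(\boldsymbol x)}=\prod_{i\in N(j)}\frac{f(v_i+x_j)}{f(v_{i'})}\cdot\frac{f(v_{i'}-x_j)}{f(v_i)}\ge\mathrm e^{-2cd/(3\gamma)}\ge n^{-c}.$$
Thus $Q(\boldsymbol x)\ge n^c$ w.h.p., and Lemma 4 applies. ∎

## Appendix C: The Proof of Lemma 1

**Step 1: The test without interference.** Choose $s\in(0,1)$ and a finite $C_0<C(s)$ with $\gamma C_0>\alpha+s(1-\alpha)$. By log-concavity, $\ell=\ln(f_\theta/f)$ extends to a nondecreasing function from $\mathbb R$ to $[-\infty,\infty]$. It satisfies
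$$\mathbf E\,\mathrm e^{-s\ell(\theta+V)}=\mathbf E\,\mathrm e^{(1-s)\ell(V)}=\mathrm e^{-C(s)}.$$
Truncate $\ell$ at a large level, and then average it over a short window. By dominated convergence, this gives a bounded, Lipschitz, nondecreasing $g$ for which both expectations are at most $\mathrm e^{-C_0}$.

Let $T_j^\circ=\max_{\sigma=\pm1}d^{-1}\sum_{i\in N(j)}g(\sigma(x_j+v_i))$, and let $\kappa>0$. For $j\in\Omega$, take $\sigma=\operatorname{sign}x_j$ and use the monotonicity of $g$. Chernoff's bound gives
$$\mathbb P\{T_j^\circ<\tau+2\kappa\}\le\mathrm e^{d(s(\tau+2\kappa)-C_0)}\qquad(j\in\Omega),$$
$$\mathbb P\{T_j^\circ>\tau-2\kappa\}\le2\mathrm e^{-d((1-s)(\tau-2\kappa)+C_0)}\qquad(j\notin\Omega).$$
Since $\gamma\tau=1-\alpha$, these bounds are $o(1/K)$ and $o(1/n)$ for a small fixed $\kappa$. So w.h.p. none of these events occurs.

**Step 2: The unknown amplitudes.** We show that $\max_j|T_j(\Omega)-T_j^\circ|\to0$ in probability. For $l\in\Omega$, put
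$$e_l=u_l-x_l=\langle\boldsymbol y^{(l)}\rangle_l-\frac1m\sum_iy^{(l)}_i-\frac dmx_l.$$
By (4), $\mathbf Ee_l^2=O(1/d)$. The following three facts hold w.h.p.

- We have $\sum_{l\in\Omega}|e_l|\le Kd^{-1/4}$, by Markov's inequality.
- Any two columns of $\Omega$ share at most two rows, because $K^2(d^2/m)^3\to0$.
- Every row meets at most $r=\lceil d/\sqrt{\ln d}\,\rceil$ columns of $\Omega$, because $m(2\mathrm e\lambda/r)^r\to0$.

For $j\in[n]$ and $l\in\Omega\setminus\{j\}$, let $e_l^{(j)}$ be the value of $u_l-x_l$ computed from $\boldsymbol y^{(j)}$ in place of $\boldsymbol y$. The second fact gives
$$e_l-e_l^{(j)}=x_j\big(|N(j)\cap N(l)|/d-d/m\big)=O(1/d).$$
Define
$$\omega_i^{(j)}=\min\Big\{1,\sum_{l\in\Omega\setminus\{j\}}A_{i,l}|e_l^{(j)}|\Big\}.$$

In row $i\in N(j)$, the arguments of $g$ in $T_j(\Omega)$ and $T_j^\circ$ differ by $\pm\sum_{l\in\Omega\setminus\{j\}}A_{i,l}e_l$. As $g$ is bounded and Lipschitz and $r=o(d)$, uniformly in $j$,
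$$|T_j(\Omega)-T_j^\circ|=O\big(\langle\boldsymbol\omega^{(j)}\rangle_j\big)+o(1).$$

By the first two facts, w.h.p. every $\boldsymbol\omega^{(j)}$ has mean entry at most $d^{-1/5}$. Moreover, $\boldsymbol\omega^{(j)}$ is independent of $\boldsymbol A_j$. Conditionally on any value with such a mean, (4) gives, for fixed $a,\varepsilon>0$,
$$\mathbb P\{\langle\boldsymbol\omega^{(j)}\rangle_j\ge\varepsilon\}\le\mathrm e^{-a\varepsilon d}(1+\mathrm e^ad^{-1/5})^d.$$
This is $o(1/n)$ when $a$ is large, and a union bound proves the claim. Hence w.h.p.
$$T_j(\Omega)\ge\tau+\kappa\ \ (j\in\Omega),\qquad T_j(\Omega)\le\tau-\kappa\ \ (j\notin\Omega).\tag{9}$$

**Step 3: Contraction.** Put $\beta=\kappa/(\sup g-\inf g)$. For small $\varepsilon_0$, w.h.p.
$$|N(U)|\ge(1-\beta/6)\,d|U|\quad\text{for all }U\subseteq[n]\text{ with }|U|\le2\varepsilon_0K.\tag{10}$$
To see this, reveal the $kd$ ones of a set of $k$ columns one at a time. Each lands in an occupied row with conditional probability at most $kd/(m-d)\le3\lambda\varepsilon_0$. So (10) fails for this set with probability at most $2^{kd}(3\lambda\varepsilon_0)^{\beta kd/6}$, which is at most $n^{-2k}$ for small $\varepsilon_0$. There are at most $n^k$ such sets.

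Assume (9) and (10). Let $E=S\triangle\Omega$ and $E'=\Phi(S)\triangle\Omega$, with $|E|\le\varepsilon_0K$. Only rows in $N(E\setminus\{j\})$ contribute differently to $T_j(S)$ and $T_j(\Omega)$. By (9), every $j\in E'$ therefore satisfies
$$|N(j)\cap N(E\setminus\{j\})|\ge\beta d.$$
In particular, $E'$ is empty if $E$ is.

Otherwise, suppose that $|E'|>|E|/2$. Take $F\subseteq E'$ of size $\lfloor|E|/2\rfloor+1$ and put $U=E\cup F$. Then $|U|\le2|E|$ and $|U|<3|F|$.

Among the ones in the columns of $U$, at least $\beta d|F|$ share their row with another. By (10), the number of such ones is at most $2(d|U|-|N(U)|)\le\beta d|U|/3<\beta d|F|$. This is a contradiction. ∎

## Appendix D: The Proof of Theorem 1(b)

By Lemma 1, it suffices to find w.h.p. a set $S$ with $|S\triangle\Omega|\le\varepsilon_0K$. Since $\gamma>\gamma_1$, we can fix $\rho$ with $\tau<\rho<R$.

**The decoder.** Let $f^+(u)=\sup_wf(w)\mathrm e^{-d|u-w|}$. Then $f^+\ge f$, the function $\ln f^+$ is $d$-Lipschitz, and $\int f^+\to1$ by dominated convergence. Put $\tilde f=f^+/\int f^+$ and $\tilde q_\nu(u)=\mathbf E\tilde f(u-Z_\nu)$.

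Let $G\subseteq\mathcal X$ be a $d^{-2}$-net of size $O(d^2)$. A *candidate* is a vector $\boldsymbol z$ with exactly $K$ nonzero entries, all in $G$. For $J\subseteq\operatorname{supp}\boldsymbol z$, put
$$\imath(\boldsymbol z,J)=\sum_i\ln\frac{\tilde f\big((\boldsymbol y-\boldsymbol A\boldsymbol z)_i\big)}{\tilde q_{\nu_{\boldsymbol z_J}}\big((\boldsymbol y-\boldsymbol A\boldsymbol z+\boldsymbol A\boldsymbol z_J)_i\big)}.$$
Accept $\boldsymbol z$ if $\imath(\boldsymbol z,J)\ge\rho d|J|$ for all such $J$ with $|J|\ge\varepsilon_0K/2$. Let $S$ be the support of any accepted candidate.

**Distant candidates are rejected.** Condition on $\boldsymbol x$. Suppose that $J=\operatorname{supp}\boldsymbol z\setminus\Omega$ has size $k\ge\varepsilon_0K/2$. The vector $\boldsymbol y-\boldsymbol A\boldsymbol z+\boldsymbol A\boldsymbol z_J$ does not depend on the columns in $J$. In the Poisson model for $J$, we therefore have $\mathbf E\,\mathrm e^{\imath(\boldsymbol z,J)}=1$.

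By Markov's inequality and Lemma 2, $\boldsymbol z$ is accepted with probability at most $\mathrm e^{-\rho dk+o(m)}$. The number of candidates with this $k$ is at most $2^K\binom nk|G|^K=\mathrm e^{\tau dk+o(m)}$. Since $\rho>\tau$ and $dk=\Theta(m)$, w.h.p. all of them are rejected, for every such $k$.

**The rounded signal is accepted.** Let $\tilde{\boldsymbol x}$ be $\boldsymbol x$ with its nonzero entries rounded to $G$, and fix $\varepsilon>0$. We have $\|\boldsymbol A(\boldsymbol x-\tilde{\boldsymbol x})\|_1\le K/d$. So w.h.p.
$$\sum_i\ln\tilde f\big((\boldsymbol y-\boldsymbol A\tilde{\boldsymbol x})_i\big)\ge\sum_i\ln f(v_i)-K-o(m)\ge-mh(f)-\varepsilon m.\tag{11}$$

Fix $J\subseteq\Omega$, and write $q=q_{\nu_{\boldsymbol x_J}}$ and $\tilde q=\tilde q_{\nu_{\tilde{\boldsymbol x}_J}}$. The denominators in $\imath(\tilde{\boldsymbol x},J)$ are evaluated at $\boldsymbol w+\boldsymbol\xi$, where
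$$\boldsymbol w=\boldsymbol A\boldsymbol x_J+\boldsymbol v,\qquad\boldsymbol\xi=\boldsymbol A(\boldsymbol x-\tilde{\boldsymbol x})_{\Omega\setminus J}.$$
In the Poisson model for $J$, the $w_i$ are i.i.d. with density $q$ and are independent of $\boldsymbol\xi$. Hence $\prod_i\tilde q(w_i+\xi_i)/q(w_i)$ has expectation at most one. Markov's inequality and Lemma 3 show that
$$\sum_i\ln\tilde q(w_i+\xi_i)\le-mh(q)+2\varepsilon m,\tag{12}$$
except with probability $\mathrm e^{-\varepsilon m}+2\mathrm e^{-cm}$. By Lemma 2 and $2^K=\mathrm e^{o(m)}$, w.h.p. (12) holds in the original model for all $J$ at once.

Next, w.h.p. $I(\nu_{\boldsymbol x_J})\ge R|\nu_{\boldsymbol x_J}|-\varepsilon$ for all $J$. Indeed, $\nu_{\boldsymbol x_J}\le\nu_{\boldsymbol x}$ and $\nu_{\boldsymbol x}\to\lambda\mu$. If violations occurred with $\nu_{\boldsymbol x}$ arbitrarily close to $\lambda\mu$, compactness and Lemma 3 would give a measure $\nu\le\lambda\mu$ with $I(\nu)\le R|\nu|-\varepsilon$. This contradicts the definition of $R$.

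Combining this with (11) and (12), we get $\imath(\tilde{\boldsymbol x},J)\ge Rd|J|-4\varepsilon m$ for all $J$. For small $\varepsilon$, this is at least $\rho d|J|$ whenever $|J|\ge\varepsilon_0K/2$. Thus w.h.p. $S$ exists and $|S\triangle\Omega|=2|S\setminus\Omega|\le\varepsilon_0K$. ∎

## Appendix E: The Proof of Theorem 2

Let $q=q_{\lambda\mu}$. Since $D>\tau$, the Donsker–Varadhan formula provides, for each $t\in\mathcal X$, a bounded Lipschitz $\psi$ with
$$\int\psi(u+t)q(u)\,\mathrm du-\ln\int\mathrm e^\psi q>\tau.$$
After adding a constant to $\psi$, we may assume
$$\int\psi(u+t)q(u)\,\mathrm du>\tau,\qquad\int\mathrm e^\psi q<1.\tag{13}$$
The first inequality persists near $t$. By compactness, a finite family $\mathcal G$ serves all $t\in\mathcal X$ with a uniform margin.

For every bounded continuous $\chi$, Hoeffding's inequality in the Poisson model and Lemmas 2 and 3 give $m^{-1}\sum_i\chi(y_i)\to\int\chi q$ in probability. For $\chi=\psi(\cdot+t)$, the Lipschitz property makes this uniform in $t\in\mathcal X$.

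Condition on $\boldsymbol x$ and on such a typical $\boldsymbol y$. By (4) and (13), an index $j\notin\Omega$ passes the screening with probability at most $\mathrm e^{-(\tau+c)d}$ for some $c>0$. The expected number that pass is at most $n^{\alpha-c\gamma+o(1)}=o(K)$.

For $j\in\Omega$, choose $\psi\in\mathcal G$ that serves $t=x_j$. Then $\langle\psi(\boldsymbol y)\rangle_j$ is a sample mean of the values $\psi(y_i^{(j)}+x_j)$. Since $\boldsymbol y^{(j)}$ differs from $\boldsymbol y$ in only $d$ entries, their population mean exceeds $\tau$ by a constant w.h.p. By (4) and Chebyshev's inequality, $j$ is missed with probability $o(1)$.

The screened set thus has $o(K)$ errors w.h.p. By Lemma 1, the correction rounds remove all of them. ∎

## Appendix F: The Proof of Theorem 3

**(a)** Let $j\in\Omega$ minimize $|x_j|$. The lower bound on the density shows that $K|x_j|$ is bounded in probability. Hence $d|x_j|/\eta\to0$ in probability.

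Moving this entry to $j'\notin\Omega$ leaves the likelihood unchanged unless some $i\in N(j)\cup N(j')$ has $|v_i|>\eta-|x_j|$. Given $\boldsymbol x$ and $\boldsymbol A$, this has probability at most $2d|x_j|/\eta$. By Markov's inequality, $Q(\boldsymbol x)\ge(n-K)/2$ w.h.p., and Lemma 4 applies.

**(b)** By Lemma 2 and Hoeffding's inequality, $|N(\Omega)|/m\to1-\mathrm e^{-\lambda}$ in probability. Call the rows in $N(j)\setminus N(\Omega\setminus\{j\})$ *private* to $j$.

Suppose that $|N(\Omega\setminus\{j\})|\le(1-\mathrm e^{-\lambda}+\varepsilon)m$, an event independent of $\boldsymbol A_j$. Then $j$ has fewer than $\kappa d$ private rows with probability at most
$$\binom d{\lfloor\kappa d\rfloor}(1-\mathrm e^{-\lambda}+\varepsilon)^{(1-\kappa)d}.$$
By hypothesis, this is $o(1/n)$ for small $\kappa,\varepsilon>0$. So w.h.p. every $j\in[n]$ has at least $r=\lceil\kappa d\rceil$ private rows. For $j\notin\Omega$ these rows have $|y_i|\le\eta$, and hence $\Gamma\subseteq\Omega$.

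*No false index is added.* Let $B$ bound the density of $\mu$. Then $\mathbf E|\Omega\setminus\Gamma|\le2B\eta Kd=o(d^2)$. So w.h.p. the set $N(\Omega\setminus\Gamma)$, which contains $\mathcal R$, has at most $d^3$ rows. This set is independent of the columns outside $\Omega$. Such a column meets it in $b$ or more rows with probability at most $(d^4/m)^b=n^{-\alpha b+o(1)}=o(1/n)$.

*Every missing index is added.* Let $j\in\Omega\setminus\Gamma$. Each private row of $j$ with $|x_j+v_i|>\eta$ belongs to $\mathcal R$. Given $\boldsymbol A$ and $\boldsymbol x$, the private rows satisfy this inequality independently, with probability $\min\{1,|x_j|/(2\eta)\}$ each. Averaging over $x_j$, fewer than $b$ of them do so with probability at most
$$4B\eta\int_0^1\mathbb P\{\mathrm{Bin}(r,p)<b\}\,\mathrm dp=\frac{4B\eta b}{r+1}.$$
Summing over $j\in\Omega$ gives $O(\eta K/d)=o(1)$. ∎
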